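# Random Hidden Units Span a Nonrandom Space: Reproducible Specification Testing Using Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

An extreme learning machine (ELM) draws its hidden units at random and estimates only the output weights. Two researchers with the same data therefore use different regressors, and their specification tests can disagree. We prove that this dependence on the draw disappears as the hidden layer grows, without averaging, regularization, or tuning. For the logistic, tanh, softplus, and every other real analytic activation whose derivative is meromorphic with a pole, $m$ random units span a nonrandom space up to $o(m)$ dimensions. This holds for every weight density and for any fixed number of regressors with compact convex support. For exponential, trigonometric, and Gaussian activations, the nonrandom space is a space of polynomials. The property fails for the ReLU and for a generic entire activation. As a consequence, White's neural network test with a growing hidden layer has chi-squared critical values, detects every fixed alternative, and gives independent researchers asymptotically the same $p$-value.

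**Key Words** Artificial neural networks; Extreme learning machines; Reproducibility; Specification testing; Kolmogorov widths.

# 1 Introduction

Artificial neural networks (ANNs) can approximate regression functions of unknown form, but their input-to-hidden weights are hard to estimate. In specification testing these weights are not even identified under the null. A simple remedy is to draw them at random and leave them fixed. White [25] and Lee, White, and Granger [15] use this device to obtain a chi-squared test, and Huang, Zhu, and Siew [14] develop it into the general method of extreme learning machines (ELM).

The remedy makes the answer depend on a random number generator. Cho and White [7] raise exactly this objection to White's test. They seek a test that has a standard null distribution, detects arbitrary misspecification, and does not depend on who runs it. Their Wald ELM statistic removes the randomness by averaging all hidden units into a single regressor. It thus examines one moment condition, and it is consistent only against alternatives that violate that condition.

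The goal of this study is to determine whether the randomness needs to be removed at all. Least squares fits and Wald statistics depend on the hidden layer only through its linear span. We therefore ask whether two independent layers of $m$ units have nearly the same span, although they have no unit in common.

For the standard smooth activations, they do. All but $o(m)$ of the $m$ principal angles between the two spans tend to zero (Theorem 1). For the usual entire activations we identify the limit as a polynomial space (Theorem 2). Neither universal approximation nor analyticity explains this, as the conclusion fails for the ReLU and for most entire activations (Theorem 3). We deduce that White's test is asymptotically reproducible (Corollary 1) and that a time-series version has all three properties sought by Cho and White (Theorem 4).

The paper is organized as follows. Section 2 gives the setting and reviews earlier work, and Section 3 explains the argument informally. Section 4 states the results, Section 5 works through an example, and Section 6 concludes. Proofs are in the Appendix.

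# 2 The Data Generating Process (DGP) and Random ANN Models

We consider weakly dependent data.

**Assumption A1 (DGP):** *$\{(Y_t,X_t)\}$ is strictly stationary and absolutely regular, with mixing coefficients satisfying $\sum_\tau\beta_\tau^{1/2}<\infty$. The regressor $X_t$ takes values in a compact convex set $K\subset\mathbb R^k$ with nonempty interior and has a density bounded away from zero on $K$.*

For $\delta=(w,b)\in\mathbb R^k\times\mathbb R$, the hidden unit with activation $\Psi$ is $\psi_\delta(x):=\Psi(w'x+b)$.

**Assumption A2 (Activation):** *$\Psi:\mathbb R\to\mathbb R$ is real analytic and of one of two types.*

*(P) Its derivative extends to a meromorphic function on $\mathbb C$ with at least one pole.*

*(E) It is entire, and for some $\gamma>0$ its Taylor coefficients $\omega_j$ at zero satisfy $\max(|\omega_j|,|\omega_{j+1}|)=j^{-(\gamma+o(1))j}$.*

Type P includes the logistic, tanh, arctan, softplus, and SiLU functions. Type E includes exp, sin, and cos ($\gamma=1$), and the Gaussian density, the Gaussian distribution function, and GELU ($\gamma=1/2$).

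**Assumption A3 (Hidden Weights):** *$\delta_1,\delta_2,\ldots$ and $\tilde\delta_1,\tilde\delta_2,\ldots$ are IID and independent of the data. Their law $\mathbb Q$ has a Lebesgue density.*

The law $\mathbb Q$ does not change with $m$. A tilde always marks the second researcher. Write $\psi_j:=\psi_{\delta_j}$ and $V_m:=\operatorname{span}\{\psi_1,\ldots,\psi_m\}$. Given a probability measure $\mu$ on $K$, let $\Pi_V$ be the orthogonal projection onto $V$ in $L^2(\mu)$. We measure disagreement by

$$\Delta_m:=\frac1{2m}E\|\Pi_{V_m}-\Pi_{\tilde V_m}\|_{HS}^2,\tag{1}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. When the spans have dimension $m$, this is the expected average squared sine of their principal angles. We call the ELM *reproducible* if $\Delta_m\to0$.

The literature handles the hidden weights in several ways.

First, one can maximize or integrate a statistic over $\delta$, as in Bierens [4], Hansen [12], and Stinchcombe and White [23]. This gives consistency for every nonpolynomial analytic $\Psi$, but the supremum and integral statistics have problem-dependent null distributions.

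Second, one can keep the degrees of freedom fixed. Teräsvirta, Lin, and Granger [24] replace the hidden units by low-order polynomials. Lee, Xi, and Zhang [16] document the sensitivity of White's test to the draw and recommend many draws, reduced to a few principal components. Cho and White [7] average the units. These papers are closest to ours in purpose. Each settles on finitely many moment conditions, and some misspecifications satisfy all of them.

Third, de Jong and Bierens [10] and Hong and White [13] obtain consistency and a standard limit from a growing number of nonrandom regressors. The null limit in our Theorem 4 is of their type. What is new there is that independent random choices of regressors produce the same answer.

Recently, much has been learned about the approximation power of $V_m$; see Bach [1], Fu and Wang [11], Li, Mao, and Xu [17], and Ming and Yu [21]. Orders of approximation are insensitive to constant factors in $m$, so they do not determine $\Delta_m$. Mei, Misiakiewicz, and Montanari [19] relate random feature regression to a nonrandom projection under hypercontractivity and spectral gap conditions suited to growing input dimension. Defilippis, Loureiro, and Misiakiewicz [9] find deterministic equivalents for the ridge risk under concentration assumptions on the features. Polynomial limits are also known when $m$ is fixed and the weights shrink to zero (de Boor and Ron [8]). To our knowledge, $\Delta_m\to0$ has not previously been proved for a standard activation with a fixed weight law.

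# 3 A Heuristic Introduction to Reproducibility

Suppose first that the residuals are Gaussian white noise $G$ on $L^2(\mu)$. The two researchers compute $\|\Pi_{V_m}G\|^2$ and $\|\Pi_{\tilde V_m}G\|^2$. Each is $\chi^2_m$, and their correlation is $1-\Delta_m$. Thus (1) governs whether their $p$-values agree.

The law of large numbers does not settle the question. The sample covariance operator of the units converges at rate $m^{-1/2}$, but its $j$th population eigenvalue is $O(e^{-cj^{1/k}})$. This rate resolves only $O(\log^k m)$ of the $m$ directions, whereas a Wald statistic weights all directions equally.

We use instead the leave-one-out distances familiar from random matrix theory:

$$d_j:=\operatorname{dist}(\psi_j,V_{-j}),\qquad V_{-j}:=\operatorname{span}\{\psi_i:i\le m,\ i\ne j\}.$$

If $f=\sum_j\lambda_j\psi_j$, then

$$|\lambda_j|\le\|f\|/d_j.\tag{2}$$

Hence a space $W$ nearly contains $V_m$ if it approximates each $\psi_j$ with error much smaller than $d_j$. We need a nonrandom $W$ that does this for most $j$ and has dimension at most $(1+\varepsilon)m$. It must beat the other $m-1$ random units at their own task, with almost no extra dimensions.

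For type E, polynomials suffice. For type P, both errors have the form $e^{-cm^{1/k}}$, and the constants matter. We obtain $W$ without computing these constants, using three observations.

1. The profile $\delta\mapsto m^{-1/k}\log\operatorname{dist}(\psi_\delta,V_m)$ is plurisubharmonic. To a given accuracy it takes only boundedly many shapes.
2. Any profile that some $m$-dimensional space achieves can be improved everywhere, by an exponential factor, with $(1+\varepsilon)m$ dimensions. This is the main step. It uses the poles of the activation and the convexity of $K$.
3. One of boundedly many nonrandom spaces is therefore close to $V_m$ with probability bounded away from zero. Concentration of measure raises this probability to one.

# 4 Formal Asymptotics for the Random Span and the Test

To treat population and empirical norms together, we let the measure in (1) depend on $m$. Let $\mathcal P_D$ denote the polynomials on $\mathbb R^k$ of degree at most $D$, and let $\|\cdot\|_K$ be the supremum norm on the set $K$ of A1.

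**Assumption A4 (Norm):** *The probability measures $\mu_m$ on $K$ satisfy, for every $B>0$,*
$$\sup\{\|p\|_K/\|p\|_{L^2(\mu_m)}:0\ne p\in\mathcal P_{Bm^{1/k}}\}=\exp(o(m^{1/k})).$$

This is a Bernstein–Markov condition. It holds in the two cases we need.

**Lemma 1.** *(i) If $\mu$ has a density bounded away from zero on $K$, then $\|p\|_K\le CD^k\|p\|_{L^2(\mu)}$ for $p\in\mathcal P_D$, $D\ge1$. Thus A4 holds with $\mu_m=\mu$.*

*(ii) Given A1, let $m=m_n\to\infty$ with $m=o(n)$. Every subsequence has a further subsequence along which the empirical measures of $X_1,\ldots,X_n$ satisfy A4 almost surely.*

Our main result is the following.

**Theorem 1.** *Given A2–A4,*

*(i) $\Delta_m\to0$; and*

*(ii) there are nonrandom spaces $V_m^*$ such that, for every $\varepsilon>0$ and all large $m$, $\dim V_m^*=m$ and*
$$\mathbb P\big[\|\Pi_{V_m}-\Pi_{V_m^*}\|_{HS}^2>\varepsilon m\big]\le e^{-\varepsilon^2m/8}.$$

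For type E the limit is explicit. Let $\ell=\ell_m$ be the least integer with $\dim\mathcal P_\ell\ge m$.

**Theorem 2.** *Given A2(E), A3, and A4, $E\|\Pi_{V_m}-\Pi_{\mathcal P_\ell}\|_{HS}^2=o(m)$.*

An exponential or Fourier ELM is thus asymptotically polynomial regression. Two researchers obtain the same limit even if they use different weight laws and different activations of type E.

Some restriction such as A2 is necessary.

**Theorem 3.** *Let $\mu$ be as in Lemma 1(i). Let $\mathbb Q$ have a bounded density and compact support, on which $w\neq0$ and the hyperplane $w'x+b=0$ meets the interior of $K$.*

*(i) If $\Psi(z)=z^r1\{z>0\}$ with $r\in\{0,1,\ldots\}$, then $\limsup_m\Delta_m\ge2^{-4r-2k}$.*

*(ii) Give the entire functions that are real on $\mathbb R$ the topology of locally uniform convergence. Those with $\limsup_m\Delta_m>0$ contain a countable intersection of dense open sets.*

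So the condition of Stinchcombe and White [23], that $\Psi$ be analytic and nonpolynomial, gives consistency but not reproducibility.

We now turn to data. Let $H$ be the $n\times n$ least squares projection matrix for the regressors $\psi_1(X_t),\ldots,\psi_m(X_t)$. White's statistic is $nR^2$ from regressing the residuals of a linear model on $(1,X_t)$ and these regressors.

**Corollary 1.** *Given A1–A3, let $m\to\infty$ with $m=o(n)$.*

*(i) $\|H-\tilde H\|_{HS}^2=o_{\mathbb P}(m)$. For type E, the same holds with $\tilde H$ replaced by the projection matrix of polynomial regression of degree $\ell_m$.*

*(ii) Suppose $Y_t$ is an affine function of $X_t$ plus IID errors that are independent of the regressors and have mean zero, positive variance, and a finite fourth moment. Then $nR^2-n\tilde R^2=o_{\mathbb P}(\sqrt m)$.*

The reference $\chi^2_m$ law has standard deviation $\sqrt{2m}$, so the effect of the draw is negligible throughout this range of $m$.

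Finally, we allow nonlinear null models, lagged dependent variables, and heteroskedasticity. Let $\Phi(X_t,\theta)$ be the specification for $E[Y_t|X_t]$, with estimator $\hat\theta_n$. Put $U_t:=Y_t-\Phi(X_t,\theta_*)$ and $\hat U_t:=Y_t-\Phi(X_t,\hat\theta_n)$.

**Assumption A5 (Model and Bounds):** *(i) $\sqrt n(\hat\theta_n-\theta_*)=O_{\mathbb P}(1)$, and $\Phi$ and its first two $\theta$-derivatives are bounded for $x\in K$ and $\theta$ near $\theta_*$;*

*(ii) $E[U_t^8]<\infty$, and $\sigma^2(x):=E[U_t^2|X_t=x]$ is bounded away from zero; and*

*(iii) $\mathbb Q$ has a bounded density and bounded support, $m\to\infty$, and $m^{14}=O(n)$.*

With $\boldsymbol\psi_t:=(\psi_1(X_t),\ldots,\psi_m(X_t))'$, define

$$\mathcal W_{n,m}:=\Big(\sum_t\hat U_t\boldsymbol\psi_t\Big)'\Big(\sum_t\hat U_t^2\boldsymbol\psi_t\boldsymbol\psi_t'\Big)^{+}\Big(\sum_t\hat U_t\boldsymbol\psi_t\Big),$$

where $+$ denotes the Moore–Penrose inverse. Let $p_n$ be its upper-tail $\chi_m^2$ probability.

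**Theorem 4.** *Suppose A1–A3 and A5 hold.*

*(i) Under the null $E[U_t\mid X_t,(Y_s,X_s)_{s<t}]=0$, $p_n$ is asymptotically uniform on $[0,1]$, and $p_n-\tilde p_n=o_{\mathbb P}(1)$.*

*(ii) In the setting of (i), add $m^{1/4}n^{-1/2}g(X_t)$ to each response, with $g$ bounded, the regressors unchanged, and A5(i) still valid. Then*
$$\frac{\mathcal W_{n,m}-m}{\sqrt{2m}}\Rightarrow N\big(2^{-1/2}E[g^2(X_t)/\sigma^2(X_t)],\,1\big),$$
*and again $p_n-\tilde p_n=o_{\mathbb P}(1)$.*

*(iii) If $\mathbb P[E(U_t|X_t)\ne0]>0$, then $p_n$ and $\tilde p_n$ tend to zero in probability.*

In each case, the probability that the two researchers reach different decisions at a fixed level tends to zero. The growth condition in A5(iii) comes from the Gaussian approximation for dependent data, and we have not optimized it.

# 5 A Model Exercise

Let $K=[0,1]$, with $\mu$ uniform. Draw $w$ uniformly on $[1,2]$ and set $b=-w\xi$, with $\xi$ independent and uniform on $[0,1]$.

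Consider first the threshold activation. After we add a constant, $V_m$ consists of the step functions on a random partition, so
$$\operatorname{tr}(\Pi_{V_m}\Pi_{\tilde V_m})=\sum_{I,J}\frac{|I\cap J|^2}{|I||J|}+O(1),$$
where $I$ and $J$ run over the cells of the two partitions. There are $2m+1$ nonzero terms, each at most one. On the scale $1/m$, the partitions converge locally to independent Poisson processes. A typical intersection has length $L\sim\mathrm{Exp}(2)$, and its endpoints belong to the same partition with probability $1/2$. At each endpoint, the cell of the other partition extends beyond it by an independent $\mathrm{Exp}(1)$ amount $E_i$. Bounded convergence gives
$$1-\Delta_m\to E\frac{L}{L+E_1+E_2}+E\frac{L^2}{(L+E_1)(L+E_2)}.$$
The two expectations are $3-4\log2$ and $\frac83\log2-\frac53$. In the Gaussian setting of Section 3, the two statistics therefore have limiting correlation
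$$\tfrac43(1-\log2)\approx0.41.$$

Now replace the threshold by a logistic function of any fixed steepness. By Theorem 1, the limiting correlation is one.

# 6 Conclusion

With a standard smooth activation, the span of a large random hidden layer is asymptotically nonrandom. White's test can therefore use all its hidden units, keep its chi-squared critical values, detect arbitrary misspecification, and still be reproducible.

The results have limits. They concern exact least squares, which requires increasing numerical precision because the units are nearly collinear. We give no rate for $\Delta_m$, and for type P we do not identify $V_m^*$. Nonconvex and unbounded supports are not treated.

# A Proofs

We first fix conventions. All function spaces are complexified, which does not affect (1). The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to $L^2(\mu_m)$, and $\operatorname{dist}_K$ refers to $\|\cdot\|_K$. Put $N:=m^{1/k}$, so that $\ell\asymp N$. For a function $\varphi$ of one variable, write $\varphi_\delta(x):=\varphi(w'x+b)$. Constants $C$ never depend on $m$.

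Translating $x$ changes $\delta$ by an invertible linear map, so we assume that $0$ is interior to $K$. Bernstein's growth inequality in each variable and Cauchy's estimate give
$$\sum_\alpha|p_\alpha|\le C^D\|p\|_K\quad\text{for }p=\sum_\alpha p_\alpha x^\alpha\in\mathcal P_D.\tag{3}$$

Call $\mathbb Q$ *bounded* if it has a bounded density supported in a cube $I=[-R,R]^{k+1}$. Let $O(r)\subset\mathbb C$ be the open $r$-neighborhood of $[-R,R]$. Put $\Omega:=O(4r_0)^{k+1}$, and let $\mathbb D$ be the closed polydisc of radius $r_0$ about zero.

We choose $r_0$ so that all values $w'x+b$, for $\delta\in\Omega$ and $x\in K$, lie in a closed rectangle $\Gamma$ inside an open rectangle $\Gamma^+$ on which $\Psi$ is holomorphic. For type E we take $r_0=1$. We scale $\Psi$ so that $|\Psi|\le1$ on $\Gamma$. By the Bernstein–Walsh theorem, there is $c_0\in(0,1]$ such that every $\varphi$ holomorphic on $\Gamma^+$ has univariate polynomial approximants $\pi$ of degree at most $D$ with
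$$\sup_{\delta\in\Omega}\|\varphi_\delta-\pi_\delta\|_K\le C_\varphi e^{-c_0D}.\tag{4}$$

We use two consequences of analyticity. First, minors of the Gram matrix are analytic in the weights, so $\dim V_m$ almost surely takes its largest possible value. Second, let $\mu$ be fixed and $\Psi$ be any nonpolynomial real analytic function. Then $\bigcup_mV_m$ is almost surely dense in $L^2(\mu)$, as in [23]. Indeed, if $f$ is orthogonal to all the units, then $\langle\psi_\delta,f\rangle$ vanishes on the support of $\mathbb Q$, hence everywhere. Differentiating at $w=0$ shows that $f$ is orthogonal to every polynomial.

*Proof of Lemma 1:* It suffices to treat real polynomials. The Remez inequality of Brudnyi and Ganzburg [5] states that, if $F\subset K$ has relative Lebesgue measure at least $1-\tau$ and $p\in\mathcal P_D$, then
$$\|p\|_K\le T_D\Big(\frac{1+\tau^{1/k}}{1-\tau^{1/k}}\Big)\sup_F|p|,$$
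where $T_D$ is the Chebyshev polynomial. For $\tau\le1/2$, the set
$$\{x\in K:|p(x)|\ge\tfrac12\exp(-CD\tau^{1/(2k)})\|p\|_K\}\tag{5}$$
therefore has relative measure at least $\tau$. Taking $\tau=D^{-2k}/2$ proves (i).

For (ii), the sets $\{|p|\ge t\}$ with $p\in\mathcal P_{BN}$ form a class of VC dimension $O(m)$. Split the sample into $q$ subsequences with spacing $q$. Berbee's coupling [3] replaces each by an IID sequence, changing each observation with probability at most $\beta_q$. The expected supremum over the class of the difference between empirical and true probabilities is thus at most $\beta_q+C\sqrt{mq/n}$. This tends to zero if we let $n$ and then $q$ diverge.

Along a further subsequence, the convergence is almost sure for all integers $B$. For fixed $\tau$, the sets (5) then have empirical probability bounded away from zero. Since $\tau$ is arbitrary, A4 follows. ∎

The next three lemmas concern the leave-one-out distances.

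**Lemma A1.** *Let $u\le0$ be plurisubharmonic on $\Omega$, with $e^u$ continuous. The following hold with $C$ independent of $u$.*

*(i) If $\max_{\mathbb D}u\ge-1$, then $\operatorname{Leb}\{\delta\in I:u(\delta)<-t^{k+1}\}\le Ce^{-t/C}$ for $t\ge1$.*

*(ii) Let $u^h(\delta)$ be the maximum of $u$ on the complex polydisc of radius $h\le r_0$ about $\delta$. If $u\ge-1$, then $\int_I(u^h-u)\le C\sqrt h$.*

*Proof of Lemma A1:* Let $v\le0$ be subharmonic on $O(4r_0)$, with $v(z_0)\ge-1$ for some $|z_0|\le r_0$. The Riesz decomposition gives, on $O(2r_0)$,
$$v(z)=\int\log|z-y|\,d\lambda(y)+v_0(z),$$
where $\lambda$ is a positive measure on $O(3r_0)$ of mass at most $C$, and $v_0$ is harmonic with $|v_0|+|\nabla v_0|\le C$. The mass bound follows by evaluating the Green representation at $z_0$. The bound on $v_0$ follows from Harnack's inequality.

The integrals $\int_{-R}^R|x-y|^{-1/2}dx$ are bounded in $y$. Jensen's inequality thus gives $\int_{-R}^Re^{-v/C}\le C$, so $\operatorname{Leb}\{x\in[-R,R]:v(x)<-t\}\le Ce^{-t/C}$. Also,
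$$\max_{|z-x|\le h}v(z)-v(x)\le Ch+\int\log\Big(1+\frac h{|x-y|}\Big)d\lambda(y).$$
Since $\log(1+t)\le\sqrt t$, the integral of the right side over $[-R,R]$ is at most $C\sqrt h$.

For (i), start at a maximizer in $\mathbb D$ and replace its coordinates by real ones, one at a time. If the value before step $l$ is at least $-t^{l-1}$, then the value after it is at least $-t^l$, outside a set of measure $Ce^{-t/C}$. Fubini's theorem completes the argument.

For (ii), maximize over one coordinate at a time. Each intermediate function lies in $[-1,0]$ and is subharmonic in the next coordinate. Add the $k+1$ resulting bounds. ∎

**Lemma A2.** *Given A2–A4, let $\mathbb Q$ be bounded and $\varepsilon>0$.*

*(i) For type P, there is $A\ge1$ with $\mathbb P[d_j<e^{-AN}]\le\varepsilon$ for large $m$.*

*(ii) For type E, $\mathbb P[d_j<\ell^{-(\gamma+\varepsilon)\ell}]\to0$.*

*(iii) For either type and large $m$, $d_j>0$ almost surely and $\mathbb P[d_j<\exp(-N\log^{k+3}m)]\le m^{-3}$.*

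*Proof of Lemma A2:* Condition on $V:=V_{-j}$. The function $u(\delta):=\log\|(1-\Pi_V)\psi_\delta\|$ is nonpositive on $\Omega$. It is plurisubharmonic, being the log norm of a holomorphic map. Put $M:=\max_{\mathbb D}u$ and
$$\Lambda_i:=\max_{b\in\mathbb C,\,|b|\le r_0}|\Psi^{(i)}(b)|/i!>0.$$

Following Mhaskar [20], we recover monomials by differentiating at $w=0$. The coefficient of $w^\alpha$ in $\psi_\delta$ is $\Psi^{(|\alpha|)}(b)x^\alpha/\alpha!$. Cauchy's estimate and $\alpha!\le|\alpha|!$ give
$$\Lambda_{|\alpha|}\operatorname{dist}(x^\alpha,V)\le r_0^{-|\alpha|}e^M.$$
Since $\dim V<\dim\mathcal P_\ell$, some $p\in\mathcal P_\ell$ of norm one is orthogonal to $V$. Expanding it in monomials and using (3) and A4 yields
$$M\ge-C\ell+\log\min_{i\le\ell}\Lambda_i.\tag{6}$$

For type P, choose a complex $b$ with $|b|<r_0$ that has a unique nearest pole. This excludes only countably many lines. That pole determines the asymptotics of the Taylor coefficients at $b$, so $\Lambda_i\ge C^{-i-1}$. Thus $M\ge-CN$, and Lemma A1(i) gives (i).

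For type E, Cauchy's estimate gives $\Lambda_i\ge\max(|\omega_i|,|\omega_{i+1}|)$. Hence $M\ge-(\gamma+o(1))\ell\log\ell$. Let $M(\rho)$ be the maximum of $u$ on the polydisc of radius $\rho$. It is convex in $\log\rho$ and at most a constant $C_\rho$. For $\rho>R+4$,
$$M(R+4)-M\le\frac{\log(R+4)}{\log\rho}(C_\rho-M).$$
As $\rho$ is arbitrary, the left side is at most some nonrandom positive $T=o(\ell\log\ell)$. Lemma A1(i), applied to $(u-M(R+4))/T$, gives (ii).

In both cases $M\ge-CN\log m$. For (iii), apply Lemma A1(i) to $u/(CN\log m)$, once with $t$ a large multiple of $\log m$ and once with $t\to\infty$. ∎

In particular, $\dim V_m=m$ almost surely for large $m$. By analyticity, this extends to every $\mathbb Q$ in A3.

**Lemma A3.** *Let $W$ be a finite-dimensional space.*

*(i) If all $d_j>0$ and $\operatorname{dist}(\psi_j,W)\le d_j/m^2$ for all but $q$ indices, then*
$$\|\Pi_{V_m}-\Pi_W\|_{HS}^2\le\dim W-m+2q+2.$$

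*(ii) Changing one weight $\delta_j$ changes $\|\Pi_{V_m}-\Pi_W\|_{HS}^2$ by at most $2$. If $W$ is nonrandom, deviations of size $t$ from the mean in either given direction have probability at most $e^{-t^2/(2m)}$.*

*Proof of Lemma A3:* For any orthonormal basis $(f_i)$ of $V_m$,
$$\|\Pi_{V_m}-\Pi_W\|_{HS}^2=\dim W+\sum_i\{2\operatorname{dist}(f_i,W)^2-1\}.$$
By (2), each unit vector in the span of the nonexceptional $\psi_j$ is within $1/m$ of $W$. Extending a basis of this span proves (i). Extending a basis of $V_{-j}$ adds at most one term, which lies in $[-1,1]$. This and McDiarmid's bounded differences inequality [18] prove (ii). ∎

The next lemma is a weighted version of the existence part of Kolmogorov's width problem, on which see Bandtlow and Nivoche [2]. Its proof adapts the directional Chebyshev constants of Zakharyuta [27]; see also Witt Nyström [26].

Write $\kappa_\zeta(x):=(1-\zeta'x)^{-1}$. Fix an integer $s\ge1$ and compact sets $Z_1,\ldots,Z_L\subset\mathbb C^k$ on which $\zeta'x\ne1$ for all $x\in K$. For $v\in[0,\infty)^L$, let $\nu(v)$ be the least dimension of a space $W\subset C(K)$ such that
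$$\operatorname{dist}_K(\kappa_\zeta^s,W)\le e^{-v_i}\quad\text{for all }\zeta\in Z_i,\ i\le L.$$

**Lemma A4.** *For each $a\in(0,\infty)^L$, $N^{-k}\nu(Na)$ has a finite limit as the real number $N\to\infty$. Consequently, for each $t>0$,*
$$\nu(tNa)=t^k\nu(Na)+o(N^k).$$

*Proof of Lemma A4:* Put $K_\tau:=\{tx:x\in K,\ t\in\mathbb C,\ |t-1|\le\tau\}$. For $\zeta\in\bigcup_iZ_i$, the convex set $\zeta'K$ lies in the interior of a closed disc that misses $1$. Taylor expansion about the center of this disc, together with a finite cover of $\bigcup_iZ_i$, gives $\tau_0\in(0,1)$, $c_1>0$, and $p_{\zeta,D}\in\mathcal P_D$ with
$$\sup_{K_{\tau_0}}|\kappa_\zeta^s-p_{\zeta,D}|\le Ce^{-c_1D}.\tag{7}$$
Thus $\nu(Na)=O(N^k)$. Fix $B$ with $c_1B\ge\max_ia_i$, and set $D:=\lfloor BN\rfloor$. The error in (7) is then at most $Ce^{-Na_i}$ for every $i$.

For a complex measure $\lambda$ on $K$ with total variation $|\lambda|$, define
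$$F_\lambda(\zeta):=\int\kappa_\zeta^s\,d\lambda,\qquad|\lambda|_v:=\max\Big\{|\lambda|,\ \max_ie^{v_i}\sup_{Z_i}|F_\lambda|\Big\}.$$
Order multi-indices by degree and then lexicographically. Call $\lambda$ *$\alpha$-monic* if the Taylor series of $F_\lambda$ at zero is $\zeta^\alpha$ plus later terms. For $0\le v\le a$, put
$$\chi(\alpha,Nv):=\log\inf\{|\lambda|_{Nv}:\lambda\text{ is }\alpha\text{-monic}\},\qquad S_N(v):=\sum_{|\alpha|\le BN}\chi(\alpha,Nv).$$

The coefficient of $\zeta^\alpha$ in $F_\lambda$ is $\int x^\alpha d\lambda$ times a number between $1$ and $C^{|\alpha|}$. This gives $\chi\ge-CN$ for $|\alpha|\le BN$. By (3) and the Hahn–Banach theorem, the functional extracting the coefficient of $x^\alpha$ on $\mathcal P_{|\alpha|}$ is represented by a measure of variation at most $C^{|\alpha|}$. Hence
$$|\chi(\alpha,Nv)|\le CN\quad\text{for }|\alpha|\le BN,\ N\ge1.\tag{8}$$

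*Step 1: $N^{-k-1}S_N(v)$ converges.* Let $(t_1,\ldots,t_J)$ have the Dirichlet$(s,\ldots,s)$ law. For complex numbers $y_l$ in a convex set that misses zero, the Dirichlet average formula (Carlson [6]) states that
$$\prod_{l=1}^Jy_l^{-s}=E\Big(\sum_lt_ly_l\Big)^{-Js}.$$
Apply it with $y_l=1-\zeta'x_l$. Since $K$ is convex, any measures $\lambda_1,\ldots,\lambda_J$ on $K$ yield a measure $\lambda^\circ$ on $K$ such that
$$\prod_lF_{\lambda_l}(\zeta)=\int\kappa_\zeta^{q}\,d\lambda^\circ,\qquad|\lambda^\circ|\le\prod_l|\lambda_l|,\qquad q:=Js.\tag{9}$$

To return from exponent $q$ to exponent $s$, we use the operator
$$\mathcal Tf(x):=\frac{(s-1)!}{(q-1)!}\,\partial_t^{\,q-s}\big[t^{q-1}f(tx)\big]_{t=1}.$$
It preserves homogeneous polynomials of each degree. Comparing power series shows that $\mathcal T\kappa_\zeta^s=\kappa_\zeta^q$ for small $\zeta$. This is an identity of rational functions of $\zeta'x$, so it also holds on each $Z_i$. For $\tau\le\tau_0$, Cauchy's estimate gives $\|\mathcal Tf\|_K\le(2/\tau)^q\sup_{K_\tau}|f|$. Bernstein's growth inequality for $t\mapsto p(tx)$ on $[0,1]$ gives $\sup_{K_\tau}|p|\le e^{C\sqrt\tau D}\|p\|_K$ for $p\in\mathcal P_D$.

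Fix $N_0\ge1$ and put $r:=\lceil N/N_0\rceil$. For $|\alpha|\le BN$, write $\alpha=r\beta+\beta^\circ$ with $0\le\beta^\circ_l<r$, so that $|\beta|\le BN_0$. Apply (9) to the following measures:

- $r$ copies of a $\beta$-monic measure whose $|\cdot|_{N_0v}$ norm is within a factor $2$ of the infimum;
- for each $l\le k$, $\beta^\circ_l$ copies of a fixed measure whose transform begins with $\zeta_l$.

Then $q\le Cr$, and the product $F$ in (9) begins with $\zeta^\alpha$. Since $rN_0\ge N$,
$$\max\Big\{|\lambda^\circ|,\ \max_ie^{Nv_i}\sup_{Z_i}|F|\Big\}\le C^re^{r\chi(\beta,N_0v)}.$$

By the Hahn–Banach theorem, there is a measure $\lambda$ with $\int p\,d\lambda=\int\mathcal Tp\,d\lambda^\circ$ on $\mathcal P_D$ and $|\lambda|\le(2/\tau)^qe^{C\sqrt\tau D}|\lambda^\circ|$. The series of $F_\lambda$ and $F$ agree through degree $D$, so $\lambda$ is $\alpha$-monic. On $Z_i$,
$$F_\lambda(\zeta)-F(\zeta)=\int(\kappa_\zeta^s-p_{\zeta,D})\,d\lambda-\int\mathcal T(\kappa_\zeta^s-p_{\zeta,D})\,d\lambda^\circ.$$
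By (7), this has modulus at most $C(2/\tau)^qe^{C\sqrt\tau D}|\lambda^\circ|e^{-Nv_i}$. Therefore
$$\chi(\alpha,Nv)\le r\chi(\beta,N_0v)+C\sqrt\tau N+C_\tau r,$$
with constants independent of $N_0$.

Now sum over $\alpha$. Every $\beta$ with $|\beta|\le BN/r-k$ occurs exactly $r^k$ times. For large $N$ there are $O(N_0^{k-1})$ other $\beta$ with $|\beta|\le BN_0$, and each occurs at most $r^k$ times. Using (8) for these, we obtain
$$\limsup_N\frac{S_N(v)}{N^{k+1}}\le\frac{S_{N_0}(v)}{N_0^{k+1}}+\frac{C_\tau}{N_0}+C\sqrt\tau.$$
Take the lower limit in $N_0$ and then let $\tau\to0$. This proves convergence, and (8) shows that the limit is finite.

*Step 2: differences of $S_N$ count singular values.* Let $M:=\dim\mathcal P_D$. On the dual of $(\mathcal P_D,\|\cdot\|_K)$, let $Q_0$ be the dual norm, and define the seminorm
$$Q_1(\lambda):=\max_ie^{Na_i}\sup_{\zeta\in Z_i}|\lambda(p_{\zeta,D})|.$$
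For $0\le t\le\min_ia_i$, write $a-t$ for the vector $(a_i-t)$. By (7) and the Hahn–Banach theorem, $\max(Q_0,e^{-Nt}Q_1)$ is within a constant factor of the infimum of $|\cdot|_{N(a-t)}$ over representing measures.

John's theorem replaces $Q_0$ and $Q_1$ by Hermitian (semi)norms, within a factor $\sqrt M$ each. Diagonalize these simultaneously, and let $\sigma_1\ge\cdots\ge\sigma_M\ge0$ be the ratios of the second to the first.

Use the Taylor coefficients of $F_\lambda$ through degree $D$ as coordinates on the dual space. Up to a factor polynomial in $M$, $e^{\chi(\alpha,N(a-t))}$ is the distance from the $\alpha$th basis vector to the span of the later ones, in the combined Hermitian norm. By Gram–Schmidt, the product of these distances is the square root of the Gram determinant. Thus, for a number $c_N$ independent of $t$,
$$S_N(a-t)=c_N+\sum_j(\log\sigma_j-Nt)_+ +O(M\log M).$$
Put $n_N(t):=\#\{j:\sigma_j>e^{Nt}\}$. For $0<3\eta<\min_ia_i$, it follows that
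$$n_N(2\eta)-o(N^k)\le\frac{S_N(a-\eta)-S_N(a-2\eta)}{\eta N}\le n_N(\eta)+o(N^k).\tag{10}$$

*Step 3: comparison with $\nu$.* Let $W$ attain $\nu(Na)$. Auerbach's lemma provides a projection $P$ of $C(K)$ onto $\mathcal P_D$ of norm at most $M$. By (7), $\operatorname{dist}_K(p_{\zeta,D},PW)\le CMe^{-Na_i}$ on $Z_i$. Hence $Q_1\le CMQ_0$ on the annihilator of $PW$, which has codimension at most $\nu(Na)$. The min–max principle gives $n_N(\eta)\le\nu(Na)$ for large $N$.

Conversely, $Q_1\le Me^{2\eta N}Q_0$ on a subspace of codimension $n_N(2\eta)$. This subspace is the annihilator of some $W\subset\mathcal P_D$ of dimension $n_N(2\eta)$. By duality, $\operatorname{dist}_K(p_{\zeta,D},W)\le Me^{-N(a_i-2\eta)}$ on $Z_i$. Hence $\nu(N(a-3\eta))\le n_N(2\eta)$ for large $N$.

Step 1 and (10) now give
$$\limsup N^{-k}\nu(N(a-3\eta))\le\liminf N^{-k}\nu(Na).$$
Given $t\in(0,1)$, choose $\eta$ with $ta\le a-3\eta$. By monotonicity and the substitution $N\mapsto tN$, the left side is at least $t^k\limsup N^{-k}\nu(Na)$. Letting $t\to1$ proves that the limit exists. The same substitution gives the last assertion. ∎

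We now transfer this homogeneity to hidden units. Take points $\delta^i=(w^i,b^i)\in I$, $i\le L$, and $h>0$ with $4h\le r_0$ and $2h<\min_i|w^i|$. Let $B_i(t)$ be the closed real Euclidean ball of radius $t$ about $\delta^i$. For $A\ge1$ and a subspace $V$, define the profile
$$M_i(V):=\max\Big\{e^{-AN},\ \max_{\delta\in\mathbb C^{k+1},\,|\delta-\delta^i|\le3h}\operatorname{dist}(\psi_\delta,V)\Big\}.$$

**Lemma A5.** *Given A2(P), A4, and $\varepsilon>0$, there is $c>0$, independent of $A$, $h$, and the points $\delta^i$, with the following property. For large $m$, there is a nonrandom family $\mathfrak F_m$ of spaces of dimension at most $(1+\varepsilon)m$, with $|\mathfrak F_m|$ bounded in $m$. For every $V$ of dimension at most $m$, some $W\in\mathfrak F_m$ satisfies*
$$\operatorname{dist}_K(\psi_\delta,W)\le e^{-cN}M_i(V)\quad\text{for all }\delta\in B_i(h),\ i\le L.$$

*Proof of Lemma A5:* Choose $\vartheta\in(0,1)$ with $(1+\vartheta)^k(1+\vartheta^k)+\vartheta^k<1+\varepsilon$. Put $\eta:=c_0\vartheta^2/8$ and $c:=3\eta$. Constants $C$ below may depend on $\varepsilon$, $A$, $h$, and the $\delta^i$, but not on $V$.

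*Step 1: separating the poles.* Let $\mathcal E$ be the space of functions holomorphic near the disc $|z|\le\rho$. Take $\rho$ so large that this disc contains $\Gamma^+$ and a pole of $d\Psi/dz$, and that Taylor truncation gives
$$\operatorname{dist}_K(\varphi_\delta,\mathcal P_{\vartheta N})\le C_\varphi e^{-(A+1)N}\quad\text{for }\varphi\in\mathcal E,\ \delta\in\Omega.\tag{11}$$
Let $z_1,\ldots,z_J$ be the poles in the disc. None is real.

Write $\partial=d/dz$. The operator $(z-z_j)\partial+l$ multiplies $(z-z_j)^{-q}$ by $l-q$. It raises the order of every other existing pole by exactly one, and it creates no poles. Starting from $\partial\Psi$, products of these operators can therefore remove all poles but one, and then all terms of its principal part but the leading one. Further differentiation brings these terms to a common order $s$, which we take to exceed all the original pole orders. We obtain operators $\mathcal L_j$ in the algebra generated by $\partial$ and $z\partial$ such that
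$$\mathcal L_j\Psi-f_j\in\mathcal E,\qquad f_j(z):=(z-z_j)^{-s}.$$

Now $(\partial\varphi)_\delta=\partial_b\varphi_\delta$ and $(z\partial\varphi)_\delta=(w'\nabla_w+b\partial_b)\varphi_\delta$. Thus $(\mathcal L_j\Psi)_\delta$ is a fixed differential operator in $\delta$ applied to $\psi_\delta$. Cauchy's estimate for $(1-\Pi_V)\psi_\delta$, together with (11) and (4), gives
$$\operatorname{dist}\big((f_j)_\delta,V+\mathcal P_{\vartheta N}\big)\le Ce^{-Na_i^0}\quad\text{on }B_i(2h),$$
where $a_i^0\in[c_0\vartheta,A]$ is defined by $e^{-Na_i^0}:=\min\{M_i(V),e^{-c_0\vartheta N}\}$.

*Step 2: improving the approximation of each pole.* Let $V_1$ be the orthogonal projection of $V+\mathcal P_{\vartheta N}$ into $\mathcal P_{AN/c_0}$. By (4), $(f_j)_\delta$ is uniformly within $Ce^{-AN}$ of some $p\in\mathcal P_{AN/c_0}$. Projection fixes $p$ and contracts distances, so $\operatorname{dist}(p,V_1)\le Ce^{-Na_i^0}$. By A4,
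$$\operatorname{dist}_K((f_j)_\delta,V_1)\le e^{-Na_i^0+o(N)}\quad\text{on }B_i(2h),$$
uniformly in $V$.

Observe that $(f_j)_\delta=(b-z_j)^{-s}\kappa_\zeta^s$ with $\zeta=w/(z_j-b)$. The scalar factor has modulus bounded above and below. Apply Lemma A4 to
$$Z_i:=\{w/(z_j-b):\delta\in B_i(2h),\ j\le J\}.$$
Choose $a_i\in\eta\mathbb Z$ with $a_i^0-2\eta\le a_i\le a_i^0-\eta$. The vector $a$ is positive and ranges over a fixed finite set. For large $m$, $\nu(Na)\le\dim V_1\le(1+\vartheta^k+o(1))m$.

For each such $a$, fix a space $W_1(a)$ attaining $\nu((1+\vartheta)Na)$. By Lemma A4, its dimension is at most $((1+\vartheta)^k(1+\vartheta^k)+o(1))m$. Moreover,
$$(1+\vartheta)a_i\ge a_i^0-2\eta+\vartheta(c_0\vartheta-2\eta)\ge a_i^0+4\eta.$$
Consequently,
$$\operatorname{dist}_K((f_j)_\delta,W_1(a))\le Ce^{-4\eta N}M_i(V)\quad\text{on }B_i(2h).\tag{12}$$

*Step 3: recovering the activation.* Let $\boldsymbol\varphi$ be the vector of functions $\log(z-z_j)$ and $(z-z_j)^{-l}$, for $j\le J$ and $1\le l<s$, with branches fixed on $\Gamma^+$. Then $\Psi$ is an element of $\mathcal E$ plus a linear combination of the components of $\boldsymbol\varphi$.

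Use (4) to approximate each component to accuracy $Ce^{-(A+1)N}$ by a polynomial $\pi$ of degree $O(N)$. Let $W_2$ be the span of all the resulting functions $\pi(w'x+b^i)$ with $|w|=|w^i|$, $i\le L$. These depend polynomially on $w$, and polynomials of degree $O(N)$ restricted to a sphere in $\mathbb R^k$ form a space of dimension $O(N^{k-1})$. Thus $\dim W_2=o(m)$.

Put $W:=W_1(a)+W_2+\mathcal P_{\vartheta N}$, which has dimension at most $(1+\varepsilon)m$ for large $m$. Let $\mathfrak F_m$ consist of the spaces so obtained.

Let $F(\delta)$ be the vector of classes of $\boldsymbol\varphi_\delta$ in the Banach space $C(K)/W$. The components of $\partial\boldsymbol\varphi$ and $z\partial\boldsymbol\varphi$ are linear combinations of constants, components of $\boldsymbol\varphi$, and the $f_j$. By (12), on $B_i(2h)$,
$$|\partial_bF|+|w'\nabla_wF|\le C|F|+Ce^{-4\eta N}M_i(V).$$

Given $(w,b)\in B_i(h)$, start at $(w|w^i|/|w|,b^i)$, where $|F|\le Ce^{-(A+1)N}$ by the choice of $W_2$. Move radially to $(w,b^i)$ and then along the last coordinate to $(w,b)$. This path stays in $B_i(2h)$, where $|w|$ is bounded away from zero. Gronwall's inequality gives $|F(w,b)|\le Ce^{-4\eta N}M_i(V)$. With (11), the same bound holds for $\operatorname{dist}_K(\psi_\delta,W)$. Since $c<4\eta$, the lemma follows. ∎

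In the next two proofs, we may assume that $\mathbb Q$ is bounded and that $w\ne0$ on its support. Indeed, any $\mathbb Q$ in A3 is within total variation distance $\varepsilon$ of such a law. A coupling changes at most $\varepsilon m$ weights on average. Changing $q$ weights changes the projection by at most $2q$ in squared Hilbert–Schmidt norm, since both spans contain the span of the common units with codimension at most $q$. The triangle inequality and $\varepsilon\to0$ complete the reduction.

*Proof of Theorem 2:* Let $W:=\mathcal P_{(1+\varepsilon)\ell}$. Uniformly over $\delta\in I$,
$$\operatorname{dist}_K(\psi_\delta,W)\le\sum_{j>(1+\varepsilon)\ell}|\omega_j|C^j\le\ell^{-(\gamma(1+\varepsilon)-o(1))\ell}.$$
By Lemma A2(ii), $\operatorname{dist}(\psi_j,W)\le d_j/m^2$ with probability tending to one. Lemma A3(i) gives
$$E\|\Pi_{V_m}-\Pi_W\|_{HS}^2\le((1+\varepsilon)^k-1+o(1))m.$$
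The same bound holds for $\|\Pi_W-\Pi_{\mathcal P_\ell}\|_{HS}^2=\dim W-\dim\mathcal P_\ell$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1:* (i) For type E this follows from Theorem 2, so consider type P. Given $\varepsilon>0$, take $A$ from Lemma A2(i) and $c$ from Lemma A5. Cover the support of $\mathbb Q$ by finitely many balls $B_i(h)$ centered in it, where $h$ is chosen below. Let $i(j)$ be the first index with $\delta_j\in B_{i(j)}(h)$. Call $j$ *good* if
$$d_j\ge e^{-cN/2}M_{i(j)}(V_{-j}).$$

Condition on $V_{-j}$, and set
$$u(\delta):=\max\{-1,(AN)^{-1}\log\operatorname{dist}(\psi_\delta,V_{-j})\}.$$
Then $\log M_{i(j)}(V_{-j})\le ANu^{4h}(\delta_j)$. Also, $\log d_j=ANu(\delta_j)$ except with probability at most $\varepsilon$. Lemma A1(ii) and Markov's inequality show that $j$ fails to be good with probability at most $\varepsilon+CA\sqrt h/c$. Since $A$, $C$, and $c$ do not depend on $h$, we can fix $h$ so that this is at most $2\varepsilon$. With probability at least $1/2$, all but $4\varepsilon m$ indices are then good.

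Apply Lemma A5 to $V_m$. Since $M_i(V_m)\le M_i(V_{-j})$, the resulting $W\in\mathfrak F_m$ satisfies, for every good $j$ and large $m$,
$$\operatorname{dist}(\psi_j,W)\le e^{-cN/2}d_j\le d_j/m^2.$$
By Lemma A3(i), there is therefore a nonrandom $W_m\in\mathfrak F_m$ with
$$\mathbb P\big[\|\Pi_{V_m}-\Pi_{W_m}\|_{HS}^2\le9\varepsilon m+2\big]\ge\frac1{2|\mathfrak F_m|}.$$
The right side is bounded away from zero. Lemma A3(ii) then forces
$$E\|\Pi_{V_m}-\Pi_{W_m}\|_{HS}^2\le9\varepsilon m+O(\sqrt m).$$
The triangle inequality gives $\limsup\Delta_m\le18\varepsilon$, and $\varepsilon$ is arbitrary.

(ii) By Fubini's theorem, some $m$-dimensional realization $V_m^*$ of $\tilde V_m$ has $E\|\Pi_{V_m}-\Pi_{V_m^*}\|_{HS}^2\le2m\Delta_m=o(m)$. Apply Lemma A3(ii) with $t=\varepsilon m/2$. ∎

*Proof of Theorem 3:* (i) By compactness, there is $r_1>0$ such that every hyperplane in the support of $\mathbb Q$ contains a point of $K$ at distance at least $r_1$ from the boundary. Given $\delta_m$, fix such a point $x_0$ on its hyperplane. Let $\varrho$ be the minimum of $r_1$ and the distances from $x_0$ to the preceding $m-1$ hyperplanes. The bounded density gives $\mathbb P[\varrho<t]\le Cmt$ for $t<r_1$. Hence $E\log\varrho\ge-\log m-C$.

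On the ball of radius $\varrho$ about $x_0$, every element of $V_{m-1}$ is a polynomial of degree at most $r$. Scaling gives $\operatorname{dist}(\psi_m,V_{m-1})\ge\varrho^{r+k/2}/C$. In particular, the units are almost surely linearly independent.

Let $v(m)$ be the expected log volume of the parallelepiped spanned by $\psi_1,\ldots,\psi_m$. Summing the preceding bounds gives
$$v(m)/m\ge-(r+k/2)\log m-C.$$
The volume spanned by two layers together is the product of their separate volumes and the sines of their principal angles. Jensen's inequality gives $v(2m)\le2v(m)+\frac m2\log\Delta_m$. Dividing by $2m$ and summing over dyadic $m$ yields
$$\frac14\sum_{j=0}^{J-1}\log\Delta_{2^j}\ge-(r+k/2)J\log2-C.$$
This proves (i).

(ii) Write $\Delta_m(\Psi)$ to show the activation, and put $c_*:=2^{-4-2k}$. By bounded convergence, $\Delta_m(\cdot)$ is continuous under locally uniform convergence at any activation whose $m$ units are almost surely linearly independent. This includes the ReLU and all nonpolynomial entire functions.

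Let $\mathcal O_M$ be the interior of the set of entire $\Psi$ for which $\Delta_m(\Psi)>c_*/4$ for some $m\ge M$. It suffices to show that the closure of $\mathcal O_M$ contains every real polynomial $p$.

Let $D=\deg p$. By (i), there are arbitrarily large $m$ with $\Delta_m(\mathrm{ReLU})>c_*/2$. For each such $m$, approximate the ReLU on the relevant interval by a nonpolynomial entire $f$ with $\Delta_m(f)>c_*/2$. For $t\ne0$, the spans generated by $f$ and by $p+tf$ coincide after adding $\mathcal P_D$. Therefore
$$\Delta_m(p+tf)^{1/2}\ge\Delta_m(f)^{1/2}-2(\dim\mathcal P_D/m)^{1/2}>(c_*/4)^{1/2}$$
if $m\ge M$ is large enough. Thus $p+tf\in\mathcal O_M$ for all $t\ne0$. Let $t\to0$. ∎

*Proof of Corollary 1:* (i) The proofs of Theorems 1 and 2 apply along any sequence with $m\to\infty$. Condition on the regressors and apply them along the subsequences in Lemma 1(ii). This gives convergence in probability along the full sequence.

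(ii) Let $H_1$ and $\tilde H_1$ be the projection matrices after adding $(1,X_t)$ to each layer. By analyticity, they have the same rank almost surely. By (i), $\|H_1-\tilde H_1\|_{HS}^2=o_{\mathbb P}(m)$. If $U$ is the error vector and $\hat\sigma^2$ is the mean squared null residual, then
$$nR^2-n\tilde R^2=U'(H_1-\tilde H_1)U/\hat\sigma^2.$$
Given the regressors and weights, the numerator has mean zero and variance at most $C\|H_1-\tilde H_1\|_{HS}^2$. The denominator has a positive probability limit. ∎

*Proof of Theorem 4:* Let $d\mu:=\sigma^2d\mathbb P_X$. Up to normalization, which does not affect projections, $\mu$ satisfies Lemma 1(i). We prove (ii), which contains (i) as the case $g=0$.

*Step 1: a uniform bound on the span.* Apply Lemma A2(iii) to all $2m$ units. By the Borel–Cantelli lemma, almost surely for large $m$ their leave-one-out distances all exceed $\exp(-CN\log^{k+3}m)$. Put $D:=N\log^{k+4}m$. By (2) and (4), each $f\in V_m+\tilde V_m$ is then uniformly within $\|f\|$ of an element of $\mathcal P_D$. Lemma 1(i) gives
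$$\|f\|_K\le\xi_m\|f\|,\qquad\xi_m=m^{1+o(1)}.$$

Condition on weight sequences for which this holds, $\|\Pi_{V_m}-\Pi_{\tilde V_m}\|_{HS}^2=o(m)$, and both unions of spans are dense. By Theorem 1(ii), these sequences have probability one. Let $e(x)\in\mathbb R^{2m}$ be an orthonormal basis of $V_m+\tilde V_m$. Then $e_t:=e(X_t)$ satisfies $|e_t|\le\xi_m$ and $E[U_t^2e_te_t']=I_{2m}$. Let $P$ and $\tilde P$ represent the two projections in this basis.

*Step 2: estimation error.* For a centered Euclidean-valued function $Z_t$ of $(Y_t,X_t)$, Berbee's coupling and Hölder's inequality give
$$|E\langle Z_t,Z_{t+\tau}\rangle|\le2\beta_\tau^{1/2}(E|Z_t|^4)^{1/2}.$$
Also, $\max_t|\hat U_t-U_t|=O_{\mathbb P}(m^{1/4}n^{-1/2})$. Therefore
$$\Big\|\frac1n\sum_t\hat U_t^2e_te_t'-I_{2m}\Big\|_{HS}=O_{\mathbb P}(\xi_m^2m^{1/4}n^{-1/2})=o_{\mathbb P}(m^{-1/2}).\tag{13}$$
A Taylor expansion and the same covariance bound give
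$$\frac1{\sqrt n}\sum_t\hat U_te_t=S+m^{1/4}\mathbf g-\mathbf B\sqrt n(\hat\theta_n-\theta_*)+o_{\mathbb P}(1),\tag{14}$$
where $S:=n^{-1/2}\sum_tU_te_t$, $\mathbf g:=E[g(X_t)e_t]$, and $\mathbf B:=E[e_t\nabla_\theta'\Phi(X_t,\theta_*)]$. Bessel's inequality in $L^2(\mu)$ bounds $|\mathbf g|$ and $\|\mathbf B\|_{HS}$ uniformly in $m$.

*Step 3: Gaussian approximation.* Divide the sample into blocks of length $p:=q\lceil m\log m\rceil$, separated by gaps of length $q:=\lceil(n/m)^{1/3}\rceil$. The fraction of observations outside complete blocks is $o(1/m)$. Since the $U_te_t$ are martingale differences, these observations contribute $o_{\mathbb P}(1)$ to $S$.

By A1 and monotonicity, $\beta_q=o(q^{-2})$. Berbee's coupling therefore makes the blocks independent, except on an event of probability at most $(n/p)\beta_q\to0$. Each block's contribution $S_l$ to $S$ has covariance $(p/n)I_{2m}$. Burkholder's inequality in Hilbert space gives $E|S_l|^3\le C\xi_m^3(p/n)^{3/2}$.

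We use Yurinskii's coupling (Pollard [22, Chapter 10]). For independent centered vectors $S_l\in\mathbb R^d$ and $t>0$, it provides a centered Gaussian vector $G_0$ with the covariance of $\sum_lS_l$ such that
$$\mathbb P\Big[\Big|\sum_lS_l-G_0\Big|>3t\Big]\le Cy(1+|\log y|/d),\qquad y:=dt^{-3}\sum_lE|S_l|^3.$$
Here $d=2m$ and $y\le t^{-3}(m^{13+o(1)}/n)^{1/3}\to0$. The covariance of $G_0$ is $(1-o(1/m))I_{2m}$. We may thus write $S=G+o_{\mathbb P}(1)$ with $G\sim N(0,I_{2m})$.

*Step 4: the statistics.* Both $\mathbf g'PG$ and $\mathbf B'PG$ are $O_{\mathbb P}(1)$. By density of the spans, $|P\mathbf g|^2=\|\Pi_{V_m}(g/\sigma^2)\|^2\to E[g^2/\sigma^2]$. Equations (13) and (14) now give
$$\mathcal W_{n,m}=|PG|^2+\sqrt m\,E[g^2/\sigma^2]+o_{\mathbb P}(\sqrt m).$$
The same expansion holds for the second researcher, with $\tilde P$ and the same $G$.

Since $|PG|^2\sim\chi_m^2$, the stated limit follows. The difference $G'(P-\tilde P)G$ has mean zero and variance $2\|P-\tilde P\|_{HS}^2=o(m)$. The $\chi^2_m$ density is uniformly $O(m^{-1/2})$, so $p_n-\tilde p_n=o_{\mathbb P}(1)$.

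For (iii), $E[U_t|X_t=\cdot\,]/\sigma^2$ is a nonzero element of $L^2(\mu)$. By density, almost surely some $j$ has $E[U_t\psi_j(X_t)]\ne0$, where the expectation holds the weights fixed. For $m\ge j$,
$$\mathcal W_{n,m}\ge\frac{(\sum_t\hat U_t\psi_j(X_t))^2}{\sum_t\hat U_t^2\psi_j(X_t)^2}.$$
By the ergodic theorem and A5(i), the right side divided by $n$ has a positive probability limit. Since $m=o(n)$, $p_n\to0$ in probability, and likewise $\tilde p_n$. ∎
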